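# A Short Proof of the Characterisation of Rescale-Optimal Vectors

Claude

*Autonomous unpublished manuscript*

## Abstract

Maximum margin preference learning selects the vector of smallest norm in a polyhedron, and this selection depends on the units in which the features are measured. A vector that is selected for some choice of units is called rescale-optimal. Wilson and Montazery showed that the rescale-optimal elements of a polyhedron are exactly the zm-pointwise undominated ones, and deduced a second characterisation in terms of the tight constraints. In this paper, we prove both results with one short cycle of implications. The argument uses neither the Minkowski-Weyl theorem nor compactness, and needs no special treatment of zero components. Its only lemma is Farkas' lemma, which is applied once and proved in full.

## 1 Introduction

A common way of learning a user's preferences from pairwise comparisons is to fit a linear utility function with maximum margin [Joachims, 2002]. For consistent comparisons, this means finding the weight vector of smallest norm in a polyhedron $G$. Changing the units of the features can change the answer. Wilson and Montazery [2016] therefore proposed inferring a preference only when it is supported by every *rescale-optimal* element of $G$, that is, by every vector that is the answer for some choice of units. The approach is extended to other forms of scaling in [Montazery and Wilson, 2017; 2021].

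The main result of [Wilson and Montazery, 2016], their Theorem 4, is that rescale-optimality in a polyhedron is equivalent to a condition that does not mention scalings, called being *zm-pointwise undominated*. Their Theorem 5 puts this into the form used for computation. (Result numbers refer to the version of that paper that includes proofs.) The proof of Theorem 4 finds generators for the cone of feasible directions, using the Minkowski-Weyl theorem. It builds from these a larger cone and a polytope, shows that the two are disjoint, separates them strictly, and analyses the signs of the separating vector. Theorem 5 then takes a second duality argument.

There is a close relative of Theorem 4 in multi-objective linear programming: a feasible point is Pareto-optimal if and only if it optimises a strictly positive weighted sum of the objectives [Arrow *et al.*, 1953; Evans and Steuer, 1973; Isermann, 1974]. The textbook proof applies linear programming duality to an auxiliary program that adds up the improvements in the objectives [Ehrgott, 2005]. We do not use that theorem, but we borrow the idea of adding up the objectives. The inductive proof of Farkas' lemma [Farkas, 1902] given below is also borrowed: it is that of Bartl [2012], and inductions of this kind go back at least to [Gale, 1960]. Other short proofs of the lemma include [Komornik, 1998; Kager, 2022].

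In this paper we reduce both characterisations to the question of whether the candidate vector itself lies in one explicitly given cone. The coefficients expressing this membership give the rescaling and the multipliers of the tight constraints at the same time.

Section 2 gives the definitions. Section 3 contains the whole proof, which assumes none of the results cited above. In Section 4 we read off the computational characterisation, and Section 5 compares the proof with the earlier ones.

## 2 Rescale-Optimal and Zm-Pointwise Undominated Vectors

In this section we recall the two notions to be compared, and express each in terms of a displacement from the candidate vector.

### 2.1 Some Notation

We write $u(j)$ for the $j$th component of $u \in \mathbb{R}^n$, $|u|$ for its Euclidean norm, and $e_j$ for the $j$th unit vector. The product $u \odot v$ has components $u(j)v(j)$. Inequalities between vectors are meant componentwise, and $\mathbb{R}^n_+$ consists of the vectors whose components are all strictly positive.

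For finite $B \subseteq \mathbb{R}^n$, let $co(B)$ be the set of linear combinations of elements of $B$ with non-negative coefficients, where $co(\emptyset) = \{\mathbf{0}\}$. Also let
$$B^* = \{d \in \mathbb{R}^n : \forall b \in B,\ b \cdot d \geq 0\}.$$

Throughout, $G$ is an arbitrary polyhedron,
$$G = \{w \in \mathbb{R}^n : \forall i \in I,\ \lambda_i \cdot w \geq a_i\},$$
with $I$ finite, $\lambda_i \in \mathbb{R}^n$ and $a_i \in \mathbb{R}$. For $u \in G$, the constraints that are tight at $u$ give the set
$$\Lambda_u = \{\lambda_i : i \in I,\ \lambda_i \cdot u = a_i\}.$$

### 2.2 The Two Conditions

Both definitions are from [Wilson and Montazery, 2016].

**Definition 1 (rescale-optimal)** *An element $u$ of $G$ is* rescale-optimal in $G$ *if, for some $\tau \in \mathbb{R}^n_+$, every $w \in G$ satisfies $|\tau \odot w| \geq |\tau \odot u|$.*

Expanding the square gives, for any $d \in \mathbb{R}^n$ and $\delta \in \mathbb{R}$,
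$$|\tau \odot (u + \delta d)|^2 - |\tau \odot u|^2 = 2\delta\,(\tau \odot \tau \odot u) \cdot d + \delta^2\,|\tau \odot d|^2. \tag{1}$$

**Definition 2 (zm-pointwise undominated)** *An element $u$ of $G$ is* zm-pointwise undominated in $G$ *if every $v \in G$ satisfies one of the following: (a) $v(j) = u(j)$ whenever $u(j) \neq 0$; (b) for some $k$, either $0 < u(k) < v(k)$ or $0 > u(k) > v(k)$.*

Write $v = u + d$. Then (a) says that $u \odot d = \mathbf{0}$, and (b) says that $u \odot d$ has a strictly positive component. Thus Definition 2 states that, for all $d \in \mathbb{R}^n$,
$$u + d \in G \ \text{ and } \ u \odot d \leq \mathbf{0} \quad \Longrightarrow \quad u \odot d = \mathbf{0}. \tag{2}$$

## 3 Characterising Rescale-Optimality

Theorem 1 below shows that the two conditions are equivalent, and adds a third. We first prove the lemma that it uses.

**Lemma 1 (Farkas)** *Let $B \subseteq \mathbb{R}^n$ be finite and let $u \in \mathbb{R}^n$. If $u \cdot d \geq 0$ for all $d \in B^*$, then $u \in co(B)$.*

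**Proof:** We use induction on the size of $B$. If $B$ is empty, taking $d = -u$ shows that $u = \mathbf{0}$. Otherwise, choose $b \in B$ and let $A = B - \{b\}$. We may assume that some $x \in A^*$ has $u \cdot x < 0$, since otherwise $u \in co(A)$ by induction. Then $x \notin B^*$, so $b \cdot x < 0$, and we scale $x$ so that $b \cdot x = -1$.

For $y \in \mathbb{R}^n$, let $y' = y + (y \cdot x)\,b$. Then $b' = \mathbf{0}$, and for all $y$ and $d$,
$$y' \cdot d = y \cdot \big(d + (b \cdot d)\,x\big).$$
Let $A' = \{y' : y \in A\}$ and consider any $d \in (A')^*$. The identity, applied to each $y \in B$, shows that $d + (b \cdot d)\,x \in B^*$. Applied to $y = u$, it then shows that $u' \cdot d \geq 0$. Hence $u' \in co(A')$, by induction. Finally, $A' \subseteq co(B)$ because $x \in A^*$, and so $u = u' + (-u \cdot x)\,b$ is in $co(B)$. □

**Theorem 1** *For any polyhedron $G \subseteq \mathbb{R}^n$ and any $u \in G$, the following are equivalent.*

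*(i) $u$ is rescale-optimal in $G$;*

*(ii) $u$ is zm-pointwise undominated in $G$;*

*(iii) $t \odot u \in co(\Lambda_u)$ for some $t \in \mathbb{R}^n_+$.*

The equivalence of (i) and (ii) is Theorem 4 of [Wilson and Montazery, 2016].

**Proof:** (i) ⇒ (ii): Suppose that (2) fails for some $d$, and consider any $\tau \in \mathbb{R}^n_+$. Then $(\tau \odot \tau \odot u) \cdot d = \sum_j \tau(j)^2 u(j)d(j) < 0$, so (1) is negative for small enough $\delta \in (0,1]$. Since $u + \delta d \in G$ by convexity, $u$ is not rescale-optimal.

(ii) ⇒ (iii): Let
$$B = \Lambda_u \cup \{-u(j)\,e_j : j = 1, \ldots, n\},$$
and consider any $d \in B^*$. This means that $\lambda \cdot d \geq 0$ for all $\lambda \in \Lambda_u$, and that $u \odot d \leq \mathbf{0}$. For small enough $\delta > 0$ we have $u + \delta d \in G$, since moving along $d$ preserves the tight constraints, and the finitely many others hold strictly at $u$. Applying (2) to $\delta d$ gives $u \odot d = \mathbf{0}$, and hence $u \cdot d = 0$.

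By Lemma 1, $u \in co(B)$. That is, $u = \mu - s \odot u$ for some $\mu \in co(\Lambda_u)$ and $s \geq \mathbf{0}$. Setting $t(j) = 1 + s(j)$ gives $t \odot u = \mu$.

(iii) ⇒ (i): Let $\tau(j) = \sqrt{t(j)}$. Consider any $w \in G$ and let $d = w - u$. Then $\lambda \cdot d \geq 0$ for all $\lambda \in \Lambda_u$, and $\tau \odot \tau \odot u \in co(\Lambda_u)$, so $(\tau \odot \tau \odot u) \cdot d \geq 0$. Now (1), with $\delta = 1$, gives $|\tau \odot w| \geq |\tau \odot u|$. □

The proof shows that $u$ is rescale-optimal exactly when $u \in co(B)$. A zero component of $u$ just contributes the zero vector to $B$, which is why it needs no separate argument.

**Example 1:** Let $G = \{(x,y) : x + y \geq 1\}$, as in Example 2 of [Wilson and Montazery, 2016]. For $u = (p, 1-p)$ we have $B = \{(1,1), (-p,0), (0,p-1)\}$. If $0 < p < 1$ then $co(B)$ is the whole plane, so $u$ is rescale-optimal. If $p = 1$ then $co(B) = \{(x,y) : y \geq 0,\ y \geq x\}$. This does not contain $u = (1,0)$, which is therefore not rescale-optimal.

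## 4 The Computational Characterisation

Here we show that condition (iii) is the characterisation used for computing preferences, and that it in turn implies Lemma 1.

### 4.1 Positive Linear Combinations of Tight Constraints

Vectors $\mu$ and $u$ *agree on signs* if, for each $j$, the numbers $\mu(j)$ and $u(j)$ are both positive, both negative or both zero. Parts (a) and (b) below are, respectively, Theorem 5 and Corollary 2 of [Wilson and Montazery, 2016].

**Corollary 1** *Let $u$ be an element of the polyhedron $G$.*

*(a) If $u \neq \mathbf{0}$, then $u$ is rescale-optimal in $G$ if and only if some $\mu \in co(\Lambda_u)$ agrees on signs with $u$ and has $\mu \cdot u = 1$.*

*(b) $u$ is rescale-optimal in $G$ if and only if $t \odot u \in co(\Lambda_u)$ for some $t$ with $t(j) \geq 1$ for all $j$.*

**Proof:** Condition (iii) is unaffected by multiplying $t$ by a strictly positive scalar, which gives (b). For (a), the vectors that agree on signs with $u$ are exactly the vectors $t \odot u$ with $t \in \mathbb{R}^n_+$. When $u \neq \mathbf{0}$ we have $(t \odot u) \cdot u > 0$, so $t$ can be scaled to make this product equal to 1. □

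### 4.2 Recovering Farkas' Lemma

One might hope to shorten the argument by avoiding Lemma 1. However, that lemma is a special case of the computational characterisation. Suppose that $B \subseteq \mathbb{R}^n$ is finite and that $c \cdot d \geq 0$ for all $d \in B^*$. Consider
$$G = \{(z,d) \in \mathbb{R} \times \mathbb{R}^n : z - c \cdot d \geq 1 \text{ and } \forall b \in B,\ b \cdot d \geq 0\}.$$
Every element of $G$ has $z \geq 1$, so $u = (1, \mathbf{0})$ has minimum norm in $G$, and is thus rescale-optimal. The vector $\mu$ in Corollary 1(a) can only be $(1, \mathbf{0})$, so
$$(1, \mathbf{0}) = r\,(1, -c) + \sum_{b \in B} r_b\,(0, b)$$
with non-negative coefficients. Then $r = 1$ and $c \in co(B)$. Any proof of Corollary 1(a) is therefore also a proof of Farkas' lemma.

## 5 Discussion

We have proved both characterisations for every polyhedron, with no assumption of boundedness or full dimension, and with zero components allowed. In [Wilson and Montazery, 2016] they rest on eight lemmas (3 and 6–12), two propositions and a further theorem. That proof also quotes three results from convex analysis: the Minkowski-Weyl theorem, strict separation, and the identity $C^{**} = C$ for closed convex cones. Here these are all replaced by one induction and the expansion (1). This comparison is with the 2016 text; we have not examined the proofs in the later journal article [Montazery and Wilson, 2021].

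The proof is also shorter than the one suggested by multi-objective programming. Condition (2) says that $u$ is Pareto-minimal in $G$ for the objectives $w \mapsto u(j)w(j)$. One could therefore go from Farkas' lemma to linear programming duality, then to the weighted sum theorem, and then use complementary slackness to reach (iii). The choice of $B$ removes these intermediate steps. The ingredients are classical, and the contribution is this direct reduction.
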